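\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{claim}{Claim}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}

\title{Lossless Linear Networks with a Truncated Butterfly Structure:\\ Exact and Random Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A truncated butterfly network keeps only $\ell$ of its $n$ outputs. Ailon, Leibovitch and Nair replace a dense $k\times n$ encoder by such a network followed by a dense $k\times\ell$ layer. We ask how large $\ell$ must be for this replacement to lose nothing when all weights are trainable. For $n\ge k4^k$ the answer is exactly $2^{k-1}$. If the outputs are kept at random, as in the original proposal, there is a sharp threshold at $\alpha_*2^k$, where $\alpha_*\approx0.794$. Below it the representable encoders have measure zero. Above it they have positive measure, and with complex weights they are dense. With real weights they are dense once $\ell\ge C2^{k+\log^*k}$. Finally, for fixed $\gamma>0$ and $k\le\ell\le2^{(1-\gamma)k-1}$, an optimally trained auto-encoder can have relative excess loss $k/(\ell\,\mathrm{polylog}\,\ell)$. Up to logarithmic factors, this is the rate of an untrained butterfly.
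\end{abstract}

\section{Introduction}

The butterfly network is the computation graph of the fast Fourier transform. It has $\log n$ layers, each made of $n/2$ disjoint $2\times2$ gadgets. Discarding all but $\ell$ outputs gives the graph behind fast Johnson--Lindenstrauss transforms (FJLT) \citep{AC09}. \citet{ALN21} put trainable weights on this truncated graph and use it to compress dense layers. Their encoder-decoder butterfly network is
\[
\overline Y=DEBX,
\]
where $X$ is the data, $B$ is an $\ell\times n$ truncated butterfly network, $E$ is a dense $k\times\ell$ layer and $D$ is a dense decoder. The $\ell$ outputs are drawn at random before training.

The guarantee they give holds with $B$ frozen at an FJLT. By \citet{Sarlos06}, an auto-encoder then reaches loss $(1+\epsilon)\Delta_k$, where $\Delta_k$ is the loss of rank $k$ PCA and $\ell$ is about $k/\epsilon$ up to logarithmic factors. This bound makes no use of the trainable butterfly weights and says nothing at $\epsilon=0$. In their experiments, however, the trained loss is close to $\Delta_k$ and sometimes equal to it. This suggests a question.
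\begin{quote}
\emph{How many outputs must be kept so that the trained network is as good as the dense one on every data set?}
\end{quote}
For a frozen $B$ the answer is $n$, because the data may lie in the kernel of $B$. We show that training changes the answer to a function of $k$ alone.

\subsection{Our Contribution and Potential Impact}

{\bf On the best truncation} -- Every real $k\times n$ matrix equals $EB$ for a butterfly network that keeps its first $2^{k-1}$ outputs. For $n\ge k4^k$ and any smaller set of outputs, almost no matrix has this form (Theorem~\ref{thm:exact}).

{\bf On random truncation} -- The construction above needs the indices of the kept outputs to cover all residues modulo $2^{k-1}$. A random set does so only when $\ell$ is of order $k2^k$. We show that the extra factor $k$ is unnecessary, because the early layers can compensate for sparsely sampled parts of the network. The representable encoders acquire positive measure at $\ell\approx0.794\cdot2^k$ (Theorem~\ref{thm:random}). With complex weights they become dense at the same point, so choosing the outputs at random costs a factor of about $1.59$. With real weights we locate the threshold for density only up to a factor $O(2^{\log^*k})$ (Theorem~\ref{thm:real}).

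{\bf Below the threshold} -- As long as $\log\ell$ is at most a fixed fraction of $k$, training the butterfly improves on the worst-case guarantee of a frozen FJLT by at most logarithmic factors (Theorem~\ref{thm:gap}). Any larger gain from training at such widths must therefore come from structure in the data.

\section{Related Work}

The closest work is \citet{ALN21}. Its main theorem expresses the loss at critical points in terms of $B$, and does not determine which values a trained $B$ can reach. Its Proposition~3.1, on approximating $Wx$ by $J_2^TJ_2WJ_1^TJ_1x$ for FJLT matrices $J_i\in\R^{k_i\times n_i}$, does not settle our question and is not used here.\footnote{That proposition fails for $k_1\ll n_1$. Take $W=I$. The approximating matrix has rank at most $k_1$, so its range is within $1/2$ of at most $4k_1/3$ coordinate vectors. For some coordinate vector, the success probability at $\epsilon=1/2$ is therefore at most $4k_1/(3n_1)$.} The available upper bounds for the architecture come from oblivious sketching \citep{Sarlos06,BG13}. For learned sketches, \citet{IVY19} give a training method and \citet{BIW22} give generalization bounds. We know of no earlier bound on the lossless width that is independent of $n$.

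\citet{Dao20} show that a matrix with a linear circuit of size $s$ and depth $d$ is a submatrix of a product of $O(d)$ butterfly matrices and their transposes, of dimension $O(s)$. This covers low-rank matrices, but uses many enlarged butterflies where we have one truncated butterfly. \citet{ZRG23} prove that butterfly factors are unique up to scaling. \citet{LZRG24} and \citet{PBCHM26} give quasi-optimal algorithms for approximating a matrix by a butterfly matrix. These works rest on the low-rank blocks of $B$, which the dense factor $E$ mixes together.

We borrow several tools. The notion of a filling architecture, its Jacobian test and the count of parameters modulo scaling are used for polynomial networks by \citet{KTB19}. They pass from positive measure to the whole space by doubling all hidden widths, as \citet{BT15} do for ranks. That step is unavailable here, since doubling $\ell$ does not duplicate the early layers. The construction in Theorem~\ref{thm:exact} is a pairwise elimination in the spirit of Neville elimination \citep{GP92}. The sums defining $\alpha_*$ are familiar from the analysis of tries \citep{FGD95}. Theorem~\ref{thm:gap} uses the counting method of \citet{Warren68}.

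\section{Lossless Replacement of a Dense Linear Layer}

Throughout, $n=2^p$, logarithms are binary, and $\log^*$ is the iterated logarithm. We write $\|\cdot\|$ for the spectral norm and $\dist$ for distance in the Frobenius norm. The column of a matrix $M$ with index $x$ is $M_x$. The prefix of length $i$ of a string $u$ is $u_{\le i}$.

\subsection{Truncated Butterfly Network}

Index the neurons of each layer by $\{0,1\}^p$. Layer $i\in\{1,\dots,p\}$ has a weighted edge from $x$ to $x'$ whenever these strings agree outside position $i$. Keeping the outputs in a set $S\subseteq\{0,1\}^p$ of size $\ell$ gives an $\ell\times n$ matrix $B$. Let
\[
\M_k(S)=\{EB:\ E\in\R^{k\times\ell},\ B\text{ a butterfly network truncated to }S\},\qquad \M_k(\emptyset)=\{0\}.
\]

\begin{definition}
The set $S$ is \emph{exact} for $k$ if $\M_k(S)=\R^{k\times n}$. It is \emph{lossless} for $k$ if $\M_k(S)$ is dense, and \emph{filling} for $k$ if $\M_k(S)$ has positive Lebesgue measure.
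\end{definition}

If the Jacobian of a polynomial map is onto at some point, then its real image has interior and its complex image is dense. Otherwise both images lie in a hypersurface. Hence exact implies lossless, lossless implies filling, and filling is equivalent to density with complex weights. All three properties persist when $S$ grows or $k$ decreases. Moreover $G\M_j(S)\subseteq\M_k(S)$ for every $G\in\R^{k\times j}$. So if $S$ is exact for $j$, then $\M_k(S)$ contains all matrices of rank at most $j$. If $S$ is lossless for $j$, then the closure of $\M_k(S)$ contains them.

The prefixes of the elements of $S$ are the \emph{nodes} of a binary tree, the trie of $S$. Put $S_u=\{s:us\in S\}$. After the first layer, the neurons $0y$ and the neurons $1y$ feed two disjoint butterfly networks, truncated to $S_0$ and $S_1$. Therefore $M\in\M_k(S)$ if and only if there are $M^0\in\M_k(S_0)$ and $M^1\in\M_k(S_1)$ with
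\begin{equation}\label{eq:rec}
M_{0y},\,M_{1y}\in\spn(M^0_y,M^1_y)\qquad\text{for all }y\in\{0,1\}^{p-1}.
\end{equation}

\subsection{Loss and Effective Parameters}

Let $\mathcal L_S(X)=\inf_{D,E,B}\|DEBX-X\|_F^2$ be the best loss of the auto-encoder with bottleneck $k$. The first proposition justifies the word lossless. Both propositions are proved in Appendix~\ref{app:props}.

\begin{prop}\label{prop:loss}
Let $k<n$. If $S$ is lossless for $k$, then for all $X,Y$ the infimum of $\|DEBX-Y\|_F^2$ equals the optimal loss of the dense encoder-decoder network. Conversely, for any $S$ and any non-zero $A\in\R^{k\times n}$ there is an $X$ with $\Delta_k=n-k$ and
\[
\mathcal L_S(X)\ \ge\ \Delta_k+\frac{3\dist(A,\M_k(S))^2}{4\|A\|^2}.
\]
\end{prop}

Let $t_i$ be the number of nodes of depth $i$, and put
\[
c_h(S)=\sum_{i=1}^h t_i2^{-i},\qquad c(S)=c_p(S).
\]

\begin{prop}\label{prop:count}
A dense subset of $\M_k(S)$ is the image of a polynomial map of degree at most $p+1$ in $nc(S)+k\ell$ variables. In particular, $S$ is not filling for $k$ if $c(S)+k\ell/n<k$. Moreover, $c(S)\le j+\ell2^{-j}$ for every integer $j\ge0$, and $c(S)\le1+\log\ell$ for $\ell\ge1$.
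\end{prop}

This count is far from sufficient in general. Suppose that $S_0$ is a single string. Then $M^0$ has rank at most one, so by \eqref{eq:rec} the planes spanned by the independent pairs $M_{0y},M_{1y}$ share a line. For $n\ge8$ such an $S$ is not filling even for $k=3$, although $c(S)$ can exceed $\frac12\log n$.

\section{Thresholds for the Encoder-Decoder Butterfly Network}

\begin{theorem}\label{thm:exact}
(a) If every string of length $k-1$ is a node, then $S$ is exact for $k$. Thus $2^{k-1}$ outputs suffice for every $n\ge2^{k-1}$.

(b) If $k\ge2$, $n\ge k4^k$ and $|S|<2^{k-1}$, then $S$ is not filling for $k$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The theorem also applies to the two-sided layer $J_2^TWJ_1$ of \citet{ALN21}, in which $J_1,J_2$ are truncated butterfly networks and $W$ is dense. With $2^{k-1}$ outputs on each side, chosen as in (a), every matrix of rank at most $k$ can be written as $(E_2J_2)^T(E_1J_1)$. Conversely, if the layer approximates all such matrices arbitrarily well, then its first $k$ rows and its first $k$ columns show that both truncations are lossless for $k$. So for large $n$, the best $n\times n$ layer with $\log n$ outputs on each side represents all matrices of rank $k$ if and only if $k\le1+\log\log n$.

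\medskip\noindent\textbf{Random truncation}: The function
\[
F(\alpha)=\sum_{j\ge1}\bigl(1-e^{-\alpha2^{-j}}\bigr)-\sum_{j\ge0}e^{-\alpha2^j}
\]
is continuous on $(0,\infty)$ and increases strictly from $-\infty$ to $\infty$. Let $\alpha_*\approx0.794$ be its zero.

\begin{theorem}\label{thm:random}
Fix $\alpha>0$, and let $k\to\infty$ and $n/(k2^k)\to\infty$. Let $S$ be a uniformly random set of $\lfloor\alpha2^k\rfloor$ outputs. The probability that $S$ is filling for $k$ tends to $0$ if $\alpha<\alpha_*$, and to $1$ if $\alpha>\alpha_*$.
\end{theorem}

At this threshold about a fifth of the strings of length $k-1$ are not nodes, so Theorem~\ref{thm:exact}(a) does not apply. The proof, in Appendix~\ref{app:random}, shows that the count in Proposition~\ref{prop:count} is nevertheless decisive when the irregularities of the trie lie deep enough. Positive measure does not imply density over the reals. For density we give a separate construction in Appendix~\ref{app:real}.

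\begin{theorem}\label{thm:real}
There is an absolute constant $C$ such that if $C2^{k+\log^*k}\le\ell\le n$, then a uniformly random set of $\ell$ outputs is lossless for $k$ with probability tending to $1$ as $k\to\infty$.
\end{theorem}

\noindent\textbf{The loss below the threshold}: By Proposition~\ref{prop:loss}, a set that is not filling loses something on some data. The last theorem, proved in Appendix~\ref{app:gap}, bounds this loss from below.

\begin{theorem}\label{thm:gap}
There is an absolute constant $C$ with the following property. Let $0<\gamma<1$, $k\le\ell\le2^{(1-\gamma)k-1}$ and $n\ge4\ell/\gamma$. For every set $S$ of $\ell$ outputs there is a data matrix $X$ with $\Delta_k>0$ and
\[
\mathcal L_S(X)\ \ge\ \Bigl(1+\frac k\ell\,\bigl(\log(8\ell/\gamma)\bigr)^{-C/\gamma}\Bigr)\Delta_k.
\]
\end{theorem}

For comparison, a frozen subsampled randomized Hadamard transform has, with constant probability, relative excess loss at most $k/\ell$ up to logarithmic factors in $k$ and $n$ \citep{BG13}.

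\section{Conclusion}

\textbf{Discussion}: Each doubling of the number of kept outputs raises by one the rank that a truncated butterfly network can reproduce without loss. Random truncation changes the filling width only by a constant factor, which we determine. Well below that width, the trained network has nearly the worst-case loss of a random sketch. All of these statements concern the best weights. We make no claim that gradient descent finds them.

\medskip\noindent\textbf{Future Work}: For real weights and random truncation, the lossless threshold lies between $(\alpha_*-o(1))2^k$ and $O(2^{k+\log^*k})$. We do not know whether the lower value is correct. It would also be useful to bound the magnitude of the weights that a lossless representation needs.

\appendix

\section{Proofs of Propositions \ref{prop:loss} and \ref{prop:count}}\label{app:props}

\begin{proof}[Proof of Proposition \ref{prop:loss}]
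The first statement follows from continuity of the loss. For the second, let $P$ be the orthogonal projection onto a $k$-dimensional space containing the rows of $A$. Put $X=I+P$, so that $\Delta_k=n-k$. Given $M\in\M_k(S)$, let $\Pi$ be the orthogonal projection onto the row space of $MX$. For every $D$,
\[
\|DMX-X\|_F^2\ge\|X(I-\Pi)\|_F^2=\operatorname{tr}\bigl((I+3P)(I-\Pi)\bigr)\ge n-k+3\|P(I-\Pi)\|_F^2.
\]
The matrix $A'=AX\Pi X^{-1}$ has the form $GM$, so it lies in $\M_k(S)$. Since $AX=2AP$, we have $A-A'=2AP(I-\Pi)X^{-1}$. Hence $\dist(A,\M_k(S))\le2\|A\|\,\|P(I-\Pi)\|_F$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
A neuron $x$ after layer $i$ has a path to $S$ exactly when $x_{\le i}$ is a node. There are $\sum_{i=1}^pt_i2^{p-i}=nc(S)$ such neurons, and the others are irrelevant. Networks with no zero butterfly weight give a dense subset of $\M_k(S)$. In such a network, process the relevant neurons from the first layer to the last. Divide the two incoming weights of each by the first of them, and multiply its outgoing weights, or its column of $E$, by the same number. The product $EB$ is unchanged. There remains one variable per neuron, together with the $k\ell$ entries of $E$, and the degree is at most $p+1$.

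From $t_i\le\min(2^i,\ell)$ we get $c(S)\le j+\ell2^{-j}$. For the last bound, take $j=\lfloor\log\ell\rfloor$ and use $x\le1+\log x$ on $[1,2]$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

(a) For $k=1$ the hypothesis says that $S$ is non-empty, and we use induction on $p$. The case $p=0$ is clear. For $p\ge1$, pick $b$ with $S_b\ne\emptyset$ and take $M^b$ in \eqref{eq:rec} to be the all-ones row.

Now let $k\ge2$ and $M\in\R^{k\times n}$. For each $y$ choose a two-dimensional space $L_y\subseteq\R^k$ containing $M_{0y}$ and $M_{1y}$. Two generic linear functionals $\phi_0,\phi_1$ are linearly independent on every $L_y$. Let $M^b_y$ span the line $L_y\cap\ker\phi_b$. Then $M^0_y,M^1_y$ span $L_y$, so \eqref{eq:rec} holds. Each $M^b$ has rank at most $k-1$, and every string of length $k-2$ is a node of $S_b$. By induction on $k$, we have $M^b\in\M_k(S_b)$.

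(b) Proposition~\ref{prop:count} with $j=k-2$ and $\ell\le2^{k-1}-1$ gives $c(S)\le k-2^{2-k}$. Also $k\ell/n<2^{-k-1}$. Hence $c(S)+k\ell/n<k$. \qed

\section{Proof of Theorem \ref{thm:random}}\label{app:random}

The main step is the following converse to Proposition~\ref{prop:count}. We first deduce the theorem from it.

\begin{lemma}\label{lem:fill}
Let $q,h,m$ be positive integers with $q(h+1)\le m$ and $m+h\le p$. Suppose that every string of length $m+1$ is a node, and that $c_h(S_u)\ge q$ for all $u\in\{0,1\}^m$. Then $S$ is filling for $m+q$.
\end{lemma}

Say that a random set has \emph{intensity} $\lambda$ if it contains each of the $n$ strings independently with probability $1-e^{-\lambda/n}$. The sets $S_u$ with $|u|=i$ are then independent. Each has intensity $\lambda2^{-i}$ and is empty with probability $e^{-\lambda2^{-i}}$. Conditioned on its size, $S$ is uniform. If $\lambda\to\infty$ and $\lambda/n\to0$, then $|S|/\lambda\to1$ in probability. Filling is monotone in $S$, so it suffices to prove the theorem for intensity $\alpha2^k$, for every $\alpha\ne\alpha_*$.

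\medskip\noindent\textbf{Below the threshold}: Let $F(\alpha)<0$. We have
\[
\mathbf E\,c(S)=\sum_{i=1}^p\bigl(1-e^{-\alpha2^{k-i}}\bigr)\le k+F(\alpha)+o(1).
\]
Each $t_i$ is binomial, so the standard deviation of $c(S)$ is at most $\sum_{i\ge1}2^{-i/2}e^{-\alpha2^{k-i-1}}$. This tends to $0$ by dominated convergence. Also $k|S|/n\to0$ in probability. By Proposition~\ref{prop:count}, the probability that $S$ is filling tends to $0$.

\medskip\noindent\textbf{Above the threshold}: Let $F(\alpha)=3\eta>0$, and fix an integer $J\ge1$ with $\alpha2^{-J}\le\eta$. Put
\[
q=4\lceil\log k\rceil,\qquad h=q+J,\qquad m=k-q.
\]
For large $k$ we have $q(h+1)\le m$ and $m+h\le p$. For $|u|=m$ the set $S_u$ has intensity $\alpha2^q$, so
\[
\mathbf E\,c_h(S_u)=q-\sum_{j=0}^{q-1}e^{-\alpha2^j}+\sum_{j=1}^J\bigl(1-e^{-\alpha2^{-j}}\bigr)\ge q+2\eta.
\]
Note that $2^{q/2}\ge k^2$. All strings of length $q/2$ are nodes of $S_u$, except with probability at most $2^{q/2}e^{-\alpha k^2}$. For $q/2<i\le h$, the $i$th term of $c_h(S_u)$ is an average of at least $k^2$ independent indicators. By Hoeffding's inequality it falls $\eta/h$ below its mean with probability at most $e^{-2k^2\eta^2/h^2}$. The sum of all these failure probabilities is $o(2^{-k})$. By a union bound over $u$, the hypotheses of Lemma~\ref{lem:fill} hold with probability tending to $1$. \qed

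\medskip
We turn to the lemma. A \emph{parameter point} for $\M_k(S)$ is a choice of $E$ and of the butterfly weights. Its \emph{tangent space} is the image of the Jacobian of $EB$ at that point. We use repeatedly that finitely many polynomial matrices attain their maximal ranks simultaneously at almost every point.

Suppose that the first $m$ layers are the identity. Then $M_{uy}=M^u_y$ for $|u|=m$, where $M^u\in\M_k(S_u)$ is the matrix of the subnetwork of $u$. Different subnetworks have disjoint parameters. Let $T_u$ be the tangent space of the subnetwork of $u$, and let $u^{(i)}$ be $u$ with bit $i$ flipped. Varying the weight of the edge from $uy$ to $u^{(i)}y$ in layer $i$ adds a multiple of $M^{u^{(i)}}_y$ to column $uy$ and changes nothing else. So the tangent space of the whole network contains
\begin{equation}\label{eq:tan}
\bigoplus_{|u|=m}(T_u+H_u),\qquad H_u=\Bigl\{Z:\ Z_y\in\spn\bigl(M^{u^{(1)}}_y,\dots,M^{u^{(m)}}_y\bigr)\text{ for all }y\Bigr\},
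\end{equation}
where the summand $u$ occupies the columns $uy$. We need two claims, which are proved after the lemma.

\begin{claim}\label{cl:dim}
For any non-empty $S\subseteq\{0,1\}^p$ and $0\le h\le p$, some tangent space of $\M_{h+1}(S)$ has dimension at least $nc_h(S)$.
\end{claim}

\begin{claim}\label{cl:rado}
Suppose that some tangent space of $\M_R(S)$ has dimension at least $qn$, where $q$ is a positive integer. Then there are a tangent space $T$ and matrices $P_y\in\R^{q\times R}$ such that $Z\mapsto(P_yZ_y)_y$ maps $T$ onto $\R^{q\times n}$.
\end{claim}

\begin{proof}[Proof of Lemma \ref{lem:fill}]
Let $k=m+q$ and $R=h+1$. By \eqref{eq:tan}, it suffices to find parameters for the subnetworks such that $T_u+H_u=\R^{k\times2^{p-m}}$ for every $u$. Each of these conditions says that a polynomial matrix has full row rank. It is therefore enough to satisfy them one at a time.

Fix $u$. The two claims, applied to $S_u$, give a parameter point $(E,B)$ for $\M_R(S_u)$, its tangent space $T$, and matrices $P_y$. Take a basis $e_1,\dots,e_q,f_1,\dots,f_m$ of $\R^k$. Since $qR\le m$, we can choose distinct indices $\iota(i,j)\le m$ for $1\le i\le q$ and $1\le j\le R$. Let $G\in\R^{k\times R}$ have $j$th column $\sum_if_{\iota(i,j)}$. Give the subnetwork of $u$ the parameters $(GE,B)$, so that $T_u\supseteq GT$. For its $m$ neighbours prescribe
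\[
M^{u^{(r)}}_y=\begin{cases}f_r-(P_y)_{ij}\,e_i&\text{if }r=\iota(i,j),\\ f_r&\text{if $r$ is not of this form.}\end{cases}
\]
These matrices have rank at most two. Every node of depth $m$ has two children, so they are representable by Theorem~\ref{thm:exact}(a).

For each $y$, the quotient of $\R^k$ by these $m$ vectors has basis $e_1,\dots,e_q$. In this quotient $Gz$ becomes $P_yz$. Thus $GT$ maps onto the quotient of $\R^{k\times2^{p-m}}$ by $H_u$, as required.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:dim}]
The case $h=0$ is trivial. For $h\ge1$ we have
\[
nc_h(S)=\sum_{b:\,S_b\ne\emptyset}\Bigl(\frac n2\,c_{h-1}(S_b)+\frac n2\Bigr).
\]
For each non-empty $S_b$ take a generic parameter point for $\M_h(S_b)$. By induction its tangent space has dimension $d_b\ge\frac n2c_{h-1}(S_b)$. Its matrix $M^b$ has no zero in the first row, because the all-ones matrix is representable. Embed $\R^h$ in $\R^{h+1}$ by $z\mapsto(z_1,0,z_2,\dots,z_h)$ for $b=0$, and by $z\mapsto(0,z_1,z_2,\dots,z_h)$ for $b=1$.

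If both $S_b$ are non-empty, use \eqref{eq:tan} with $m=1$. No column of $M^{1-b}$ lies in the hyperplane used for $b$, so the summand $b$ has dimension at least $d_b+n/2$. If only one $S_b$ is non-empty, set $M_{0y}=M_{1y}=M^b_y$. Varying the subnetwork and rescaling the columns $M_{1y}$ again gives $d_b+n/2$ independent directions.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:rado}]
Each column of $EB$ contributes $R$ rows to the Jacobian. For a set $U$ of columns, let $\rho(U)$ be the maximal rank of the rows they contribute. Fix a parameter point attaining all these maxima, and let $T$ be its tangent space.

For $s\in\{0,1\}^p$, relabel the neuron $x$ after layer $i$ as $x\oplus(0^is_{i+1}\cdots s_p)$, for $0\le i\le p$. This automorphism of the network fixes the outputs and translates the inputs by $s$. Hence $\rho(U\oplus s)=\rho(U)$. Choose $qn$ independent rows of the Jacobian, and let $r_y$ of them come from column $y$. Then $\rho(U)\ge\sum_{y\in U\oplus s}r_y$ for every $s$. Averaging over $s$ gives $\rho(U)\ge q|U|$.

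By the theorem of \citet{Rado42}, finitely many finite sets of vectors have linearly independent representatives if, for every $j$, any $j$ of the sets span a space of dimension at least $j$. Apply it to $q$ copies of the set of rows of each column. We obtain $q$ rows from each column, all independent. Let $P_y$ select the corresponding coordinates.
\end{proof}

\section{Proof of Theorem \ref{thm:real}}\label{app:real}

The proof of Theorem~\ref{thm:exact}(a) gains one unit of rank per layer, but it needs every subnetwork to be sufficiently expressive. The next lemma gives up one unit of rank and in exchange tolerates exceptions.

\begin{lemma}\label{lem:repair}
Let $k\ge2$, $a=\lceil\log k\rceil+1$ and $a\le g\le\min(k,p)$. Call $u\in\{0,1\}^g$ \emph{bad} if $S_u$ is not lossless for $k-g+1$. If at most a fraction $1/(8k)$ of these strings are bad, then $S$ is lossless for $k$.
\end{lemma}

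We first deduce the theorem, with $C=2^{33}$. Put $L=k+\log^*k+32$, so that $2^{L+1}\le\ell\le n$. A set of intensity $2^L$ has at most $\ell$ elements with probability tending to $1$. By monotonicity it suffices to treat such a set.

Starting from $L$, apply $r\mapsto\lceil\log r\rceil$ until the value is at most $32$. Write the resulting sequence as $L=r_\tau>\dots>r_0$. Then $6\le r_0\le32$ and $\tau\le\log^*L$. Let $k_i=r_i-r_0+1-i$. We show by induction that
\[
\Pr[S_u\text{ is not lossless for }k_i]\le2^{-r_i}/16\qquad\text{whenever }|u|=L-r_i.
\]
For $i=0$ we have $k_0=1$. Failure means $S_u=\emptyset$, which has probability $e^{-2^{r_0}}\le2^{-r_0}/16$.

For $i\ge1$ put $r=r_i>32$ and $g=r-r_{i-1}$. Then $k_i-g+1=k_{i-1}$ and $\lceil\log k_i\rceil+1\le g\le k_i\le r$, so the numerical conditions of Lemma~\ref{lem:repair} hold for $S_u$ and $k_i$. The $2^g$ strings are bad independently, each with probability at most $1/(16r)$. Also $2^g\ge2^r/(2r)$. By Hoeffding's inequality, the bad fraction exceeds $1/(8r)$ with probability at most
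\[
\exp\bigl(-2^r/(256r^3)\bigr)\le2^{-r}/16.
\]
This completes the induction. Finally, $k_\tau\ge L-\log^*L-31\ge k$ for large $k$. \qed

\begin{proof}[Proof of Lemma \ref{lem:repair}]
We eliminate one dimension in each layer after the first. The weights of the first layer are chosen so that each defective part of the trie only has to represent a matrix of rank one.

\medskip\noindent\textbf{Weak nodes}: Descend the trie from the root, stopping at any node that has depth $g$ or has only one child. Call these nodes \emph{terminal} and the nodes above them \emph{internal}. A terminal node is \emph{weak} if it is bad or has depth less than $g$. A string $u$ of length $g$ with $S_u=\emptyset$ is bad. So at least half of the strings of length $g$ that extend a weak node are bad, and
\begin{equation}\label{eq:kraft}
\sum_{u\text{ weak}}2^{-|u|}\le\frac1{4k}<2^{-a}.
\end{equation}
In particular, all terminal nodes have depth at least $a$.

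Write $(v,y)$ for the neuron $vy$ after layer $|v|$, and call it a neuron of $v$. The gadgets of an internal node $v$ join $(v,0y),(v,1y)$ to $(v0,y),(v1,y)$. The first $a$ layers split into disjoint \emph{blocks}, one for each $y\in\{0,1\}^{p-a}$. Block $y$ has inputs $xy$ and outputs $(v,y)$, where $|x|=|v|=a$.

\medskip\noindent\textbf{Paths}: From each neuron of each weak node, send one unit of flow back to depth $a$, splitting it equally at every step. A neuron of $v$ carries $\sum_u2^{|v|-|u|}$, summed over the weak nodes $u$ that extend $v$. This is at most $1$, because no weak node extends another. By \eqref{eq:kraft}, each block receives at most $1$ in total. By integrality of flows with unit vertex capacities, there are vertex-disjoint paths from all neurons of weak nodes to depth $a$ that end in distinct blocks. Fix such paths.

\medskip\noindent\textbf{Elimination}: Put $V_0=V_1=\R^k$. For each internal node $v$ other than the root, draw independent standard Gaussian functionals $\phi_{v0},\phi_{v1}$ on $\R^k$, and put $V_{vb}=V_v\cap\ker\phi_{vb}$. Almost surely $\dim V_v=k+1-|v|\ge1$ for every $V_v$ so defined. For each terminal node $u$, draw independently a standard Gaussian vector $z_u\in V_u$.

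Given $M\in\R^{k\times n}$ and $\xi\in\R^{2\times n}$, attach vectors $w_{v,y}\in V_v$ to the neurons by
\[
w_{b,y}=\xi_{b,0y}M_{0y}+\xi_{b,1y}M_{1y},\qquad
w_{vb,y}=\phi_{vb}(w_{v,1y})\,w_{v,0y}-\phi_{vb}(w_{v,0y})\,w_{v,1y}.
\]
At each gadget of an internal node, these formulas for $b=0,1$ have a $2\times2$ matrix of coefficients. Call $(M,\xi)$ \emph{regular} if all these matrices are invertible. For a regular pair,
\begin{equation}\label{eq:line}
\spn(w_{v,0y},w_{v,1y})\cap\ker\phi_{vb}=\spn(w_{vb,y}).
\end{equation}

\noindent\textbf{Equations}: Consider a path from a neuron of a weak node $u$ to $(v,y)$, where $v=u_{\le a}$. For $1\le i\le a$ and $x\in\{0,1\}^{a-i}$ put
\[
\sigma_{i,x}=\sum_{x'\in\{0,1\}^i}\xi_{v_1,\,x'xy}\,M_{x'xy},
\]
and write $\sigma_a$ for the single sum with $i=a$. Impose the equations
\begin{equation}\label{eq:plant}
\phi_{v_{\le i}}(\sigma_{i,x})=0\quad(2\le i\le a,\ \text{all }x),\qquad(\sigma_a)_j=(z_u)_j\quad(a\le j\le k).
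\end{equation}
This is a linear system in $2^a$ entries of $\xi$, and different paths use disjoint entries. Almost surely, the functionals $\phi_{v_{\le2}},\dots,\phi_{v_{\le a}}$ and the coordinates $a,\dots,k$ form a basis of the dual of $\R^k$.

\begin{claim}\label{cl:closure}
If $(M,\xi)$ is regular and satisfies \eqref{eq:plant} for every path, then $M$ lies in the closure of $\M_k(S)$.
\end{claim}

\begin{claim}\label{cl:witness}
Almost surely there is a regular pair $(M^*,\xi^*)$ that satisfies all the systems \eqref{eq:plant}, and at which each system has full row rank.
\end{claim}

Assume the claims, and fix such an outcome of the random choices. In each system choose a maximal minor that is non-zero at $M^*$. Fix all entries of $\xi$ outside these minors at their values in $\xi^*$. Cramer's rule gives a solution $\xi(M)$ that is a real rational function of $M$, with $\xi(M^*)=\xi^*$. The determinants that define regularity of $(M,\xi(M))$ are rational in $M$ and non-zero at $M^*$. They are therefore non-zero for almost every $M$. By Claim~\ref{cl:closure}, $\M_k(S)$ is dense.
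\end{proof}

\begin{proof}[Proof of Claim \ref{cl:closure}]
Consider a path as above. We have $\sigma_{1,x}=w_{v_1,xy}$ and $\sigma_{i,x}=\sigma_{i-1,0x}+\sigma_{i-1,1x}$. By \eqref{eq:line}, \eqref{eq:plant} and induction, $\sigma_{i,x}$ is a multiple of $w_{v_{\le i},xy}$. Thus $\sigma_a$ and $z_u$ both lie in $V_v$, and they agree in coordinates $a,\dots,k$. So they are equal, and $w_{v,y}$ is a non-zero multiple of $z_u$.

Every $\phi_{u_{\le i}}$ vanishes on $z_u$. By \eqref{eq:line}, each later vector on the path is also a non-zero multiple of $z_u$. Hence for each weak $u$ the matrix $(w_{u,y})_y$ has rank one, and it lies in $\M_k(S_u)$ because $S_u\ne\emptyset$. For any other terminal $u$ this matrix has rank at most $k-g+1$, so it lies in the closure of $\M_k(S_u)$.

The inverses of the $2\times2$ coefficient matrices are weights for the internal gadgets that recover $M$ from the terminal matrices. The claim follows by continuity.
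\end{proof}

\begin{proof}[Proof of Claim \ref{cl:witness}]
Give each gadget of an internal node a $2\times2$ matrix $\Gamma_{v,y}$. For $|v|\ge a$ take a permutation matrix that follows the paths, which is possible because they are vertex-disjoint. For $|v|<a$ take independent Gaussian matrices. Put $w^*_{u,y}=z_u$ at terminal nodes, and
\[
(w^*_{v,0y},\,w^*_{v,1y})=(w^*_{v0,y},\,w^*_{v1,y})\,\Gamma_{v,y}
\]
at internal nodes. Let $M^*$ be the matrix obtained at the root. Then $w^*_{v,y}\in V_v$, and $w^*$ equals $z_u$ along each path from $u$.

For an internal $v$ other than the root, $w^*_{v0,y}$ is stochastically independent of $\phi_{v1}$, and $w^*_{v1,y}$ of $\phi_{v0}$. If both vectors are non-zero, then almost surely $\phi_{v1}(w^*_{v0,y})\ne0$ and $\phi_{v0}(w^*_{v1,y})\ne0$. They then span a plane on which $\phi_{v0},\phi_{v1}$ are linearly independent, and $w^*_{v,0y},w^*_{v,1y}$ form a basis of this plane. By induction from the terminal nodes, this holds almost surely at all these gadgets.

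For each block $y$ and each $b$, pick an output $(v,y)$ of the block with $v_1=b$. If a path ends at such an output, pick that one. Inverting the gadgets expresses $w^*_{v,y}$ as a combination of the columns of $M^*$ in the block. Let the entries $\xi^*_{b,xy}$ be its coefficients. Almost surely the inverse gadgets have no zero entry, so each partial sum $\sigma_{i,x}$ is a non-zero multiple of $w^*_{v_{\le i},xy}$, and $\sigma_a=w^*_{v,y}$. This gives \eqref{eq:plant}. The coefficient matrices of the first layer are the inverse gadgets with rescaled columns, so they are invertible. By the previous paragraph and induction on depth, $(M^*,\xi^*)$ is regular and each $w_{v,y}$ is a non-zero multiple of $w^*_{v,y}$.

It remains to check the rank of each system. The coefficients in \eqref{eq:plant} that are not identically zero are linearly independent linear forms in $M$. Match equation $(i,x)$ to the unknown whose index in the block is $0^{i-1}1x$. Match the other $k-a+1\le2^{a-1}$ equations to distinct indices beginning with $1$. This matching contributes a monomial that cannot cancel, so some maximal minor $\mu$ is a non-zero polynomial in the columns of the block.

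Condition on the functionals $\phi_v$ with $|v|\le a$, which determine $\mu$. The columns of $M^*$ in the block are a polynomial function $\Psi$ of the gadgets of the block and of the vectors $w^*_{v,y}\in V_v$ with $|v|=a$. These arguments are independent and have densities. Indeed, each such vector is some $z_u$, whose law is invariant under rotations of $V_v$ and whose norm has a density. The image of $\Psi$ has interior, because the first $a$ elimination steps remain invertible for all $M$ near $M^*$. Hence $\mu\circ\Psi$ is a non-zero polynomial, and $\mu$ is almost surely non-zero at $M^*$.
\end{proof}

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

Choose $N=2^j$ with $2\ell/\gamma\le N<4\ell/\gamma$, and let $S'$ be the set of nodes of depth $j$. In the first $j$ layers, the inputs $x0^{p-j}$ pass through an $N\times N$ butterfly network, and only its outputs in $S'$ have a path to $S$. So these $N$ columns of any matrix in $\M_k(S)$ form a matrix in $\M_k(S')$. It therefore suffices to construct $X$ for $S'$ and to pad it with zero rows.

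Let $K=kN$. By Proposition~\ref{prop:count}, a dense subset $\mathcal D$ of $\M_k(S')$ is the image of a polynomial map of degree at most $j+1$ in $\nu$ variables, where
\[
\nu\le N(1+\log\ell)+k\ell\le(1-\gamma/2)K.
\]
We use the following form of Warren's bound: for $s\ge\nu\ge2$, any $s$ real polynomials of degree at most $d$ in $\nu$ variables have at most $(50ds/\nu)^\nu$ sign patterns in $\{-,0,+\}^s$ \citep[Theorem~6.2.1]{Mat02}.

Let $Q$ be the least even integer with $Q\ge(400(j+1))^{4/\gamma}$, and let $\Omega=\{\pm1,\pm3,\dots,\pm(Q-1)\}$. Round each entry of a matrix in $\mathcal D$ to the nearest point of $\Omega$, breaking ties upward. The result is determined by the signs of $(Q-1)K$ polynomials. Since $(K/\nu)^\nu\le2^K$, the number of rounded matrices is at most
\[
(100(j+1))^K\,Q^{(1-\gamma/2)K}.
\]
At most $2^KQ^{\gamma K/4}$ matrices over $\Omega$ differ from a given one in at most $\gamma K/4$ entries. So a uniformly random $A\in\Omega^{k\times N}$ is that close to some rounded matrix with probability at most
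\[
\bigl(200(j+1)Q^{-\gamma/4}\bigr)^K\le2^{-K}<\tfrac12.
\]
Otherwise, every matrix in $\mathcal D$ differs from $A$ by at least $1$ in more than $\gamma K/4$ entries. In that case $\dist(A,\M_k(S'))^2\ge\gamma K/4$.

The entries of $A$ are independent, centered and bounded by $Q$, and $k<N$. Hence $\|A\|\le C_1Q\sqrt N$ with probability at least $1/2$, for an absolute constant $C_1$ \citep[Theorem~4.4.5]{Ver18}. Fix an $A$ with both properties. Proposition~\ref{prop:loss} gives an $X$ with $\Delta_k=N-k>0$ and
\[
\frac{\mathcal L_{S'}(X)-\Delta_k}{\Delta_k}\ \ge\ \frac{3\gamma k}{16C_1^2Q^2N}\ \ge\ \frac{3\gamma^2}{64C_1^2Q^2}\cdot\frac k\ell.
\]
Finally, $\log(8\ell/\gamma)\ge\max(j+1,3)$ and $\gamma\ge2^{-1/\gamma}$. So the factor in front of $k/\ell$ is at least $(\log(8\ell/\gamma))^{-C/\gamma}$ for an absolute constant $C$. \qed

\end{document}
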